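\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Chain control sets along a single excitation:\\ bounds for the time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The chains which define the chain control sets of a nonautonomous control system follow a single excitation. We estimate how long it has to be followed when jumps of size $\varepsilon$ are permitted in a compact state manifold of dimension $d$. If the system depends in a Lipschitz way on a Diophantine quasi-periodic excitation, a time polynomial in $1/\varepsilon$ suffices. If it is switched by a minimal subshift, the time is bounded by an $O(\varepsilon^{-d})$-fold iterate of the recurrence function. For a family of Toeplitz subshifts, $C^{1}$ examples show that this number of iterations is optimal up to a power of $|\log\varepsilon|$. When the switching signal is the sign of a sampled sine wave with golden mean frequency, the worst case is $\exp(\varepsilon^{-d+o(1)})$, and an example with trigonometric polynomial vector fields on the $2$-torus needs time at least $\exp(c\varepsilon^{-1/3})$.
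\end{abstract}

\textbf{Key words:} nonautonomous control system, chain control set, recurrence function, lower bound

\textbf{MSC codes:} 93B05, 37B20, 37B10, 37C60

\section{Introduction}

This paper gives upper and lower bounds for the duration of controlled chains of control-affine systems
\begin{equation}
\dot{x}(t)=f_{0}(\omega\cdot t,x(t))+\sum_{i=1}^{m}u_{i}(t)f_{i}(\omega\cdot t,x(t)),\quad u(t)\in U, \label{control}
\end{equation}
driven by a minimal flow $(t,\omega)\mapsto\omega\cdot t$ on a compact metric space $\Omega$. Throughout, the state space $M$ is a compact connected Riemannian manifold of dimension $d\geq1$ without boundary. The maps $f_{i}:\Omega\times M\rightarrow TM$ are continuous, and the $f_{i}(\omega,\cdot)$ are $C^{1}$ vector fields with uniformly bounded derivatives. The control range $U\subset\mathbb{R}^{m}$ is compact and convex with $0\in U$, and $\mathcal{U}$ is the set of measurable functions $u:\mathbb{R}\rightarrow U$. Solutions are written as $\varphi(t,\omega,x,u)$.

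Colonius and Fabbri \cite{CF} define chain control sets for (\ref{control}) by chains which may jump in $M$ but have to follow one excitation $t\mapsto\omega\cdot t$. This extends the periodic and almost periodic theories of Gayer \cite{Gayer} and of Colonius and Wichtrey \cite{CW}. In \cite[Theorem 16]{CF} a chain controllable set is built from the chains between points of one fiber, and \cite[Remark 17]{CF} points out the numerical advantage that only one excitation is needed. We ask how far this result can be made quantitative. Let $\mathcal{T}(\varepsilon)$ be the time horizon needed to realize all chain connections with jumps of size $\varepsilon$ at least one time unit apart (Definition \ref{Def_time}). Is $\mathcal{T}(\varepsilon)$ polynomial in $1/\varepsilon$, at least if the driving flow is rapidly recurrent?

Two groups of earlier results bear on this question. For autonomous systems, loops can be removed from a chain, and hence its length is bounded by a covering number of the state space. See Richeson and Wiseman \cite[Proposition 22]{RW}, and Tang, Ye, and Ma \cite{TYM} for free semigroup actions. This argument fails for (\ref{control}), since removing a loop changes the excitation for the rest of the chain.

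In automata theory, one studies finite automata reading a fixed uniformly recurrent sequence; cf.\ Semenov \cite{Sem} and Muchnik, Semenov, and Ushakov \cite{MSU}. For a deterministic automaton with $N$ states, Pritykin \cite[Theorems 4 and 5]{Pri} bounds the length of transients and, in the reversible case, the return times by $N$-fold iterates of the recurrence function. That such iterates are necessary for automata goes back to Raskin; see the comment after the proof of \cite[Theorem 4]{Pri}. A discretized control system is a nondeterministic automaton, and making it deterministic may need $2^{N}$ states. Furthermore, a lower bound for $\mathcal{T}(\varepsilon)$ requires one differential equation which works for all small $\varepsilon$, whatever jumps are chosen. We know of no earlier bounds for $\mathcal{T}(\varepsilon)$ with aperiodic excitations.

There are four main results. Theorem \ref{Theorem_upper} treats systems switched by a minimal subshift with recurrence function $R$, and shows that
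\begin{equation}
\mathcal{T}(\varepsilon)\leq R^{\lceil C\varepsilon^{-d}\rceil}(1), \label{intro_upper}
\end{equation}
where the exponent denotes iteration. Theorem \ref{Theorem_Kronecker} shows that no iteration occurs for Kronecker flows, provided that the $f_{i}$ are Lipschitz in $\omega$. For Diophantine frequencies, $\mathcal{T}(\varepsilon)$ is then polynomial.

Theorem \ref{Theorem_lower} constructs, in every dimension, a $C^{1}$ system and two fixed points in one fiber of a chain control set which can only be joined by very long chains. For the Toeplitz subshifts of Example \ref{Example_Toeplitz}, the number of iterations in (\ref{intro_upper}) is attained up to a factor $O(|\log\varepsilon|^{d+2})$. In particular, $\mathcal{T}(\varepsilon)$ can be doubly exponential while $R$ grows polynomially. For the signal $\operatorname{sign}\sin(2\pi n\alpha)$ with $\alpha=(\sqrt{5}-1)/2$, whose recurrence function is linear, the example satisfies
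\[
\lim_{\varepsilon\rightarrow0}\frac{\log\log\mathcal{T}(\varepsilon)}{\log(1/\varepsilon)}=d.
\]
Thus the answer to the question above is negative already for scalar equations. If jumps in $\Omega$ were permitted, polynomial time would suffice for all these systems (Remark \ref{Remark_jumps}). Finally, Theorem \ref{Theorem_analytic} shows that regularity in $x$ does not restore a polynomial bound. For the same signal, there is a system on the $2$-torus with trigonometric polynomial vector fields and $\mathcal{T}(\varepsilon)\geq\exp(c\varepsilon^{-1/3})$ for all small $\varepsilon$.

Section \ref{Section2} collects the definitions, two lemmas on chains, and the switching signals. Section \ref{Section3} proves the upper bounds. The $C^{1}$ example is constructed in Section \ref{Section4} and the analytic example in Section \ref{Section5}.

Both examples store the partial sums of the signal in the state. For the sampled sine wave, these sums form the deterministic random walk studied by Aaronson and Keane \cite{AK}. The stored value is protected against the jumps by alternating each step with a contraction. This device is familiar from robust simulations of discrete machines by differential equations; cf.\ Gra\c{c}a, Campagnolo, and Buescu \cite{GCB}.

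\section{Preliminaries\label{Section2}}

This section introduces chain times and the driving flows used in the examples. All metrics are denoted by $\dist$, and $\mathbf{B}(x,\rho)$ is a closed ball. The letters $c$ and $C$ stand for positive constants which may change from line to line and do not depend on the size of the jumps. The first definition is taken from \cite[Definitions 5, 6, and 13]{CF}.

\begin{definition}
Let $p=(\omega,x)$ and $q=(\overline{\omega},y)$ be in $\Omega\times M$. A controlled $(\varepsilon,T)$-chain from $p$ to $q$ consists of points $x_{0}=x,x_{1},\dots,x_{n}=y$, $n\geq1$, controls $u_{j}\in\mathcal{U}$, and times $T_{j}\geq T$ such that, with $S_{j}:=T_{0}+\cdots+T_{j-1}$,
\[
\dist(\varphi(T_{j},\omega\cdot S_{j},x_{j},u_{j}),x_{j+1})<\varepsilon\text{ for }0\leq j<n,\quad\dist(\omega\cdot S_{n},\overline{\omega})<\varepsilon.
\]
We write $q\in\mathbf{R}^{c}(p)$ if such chains exist for all $\varepsilon,T>0$. A nonvoid set $E\subset\Omega\times M$ is chain controllable if $q\in\mathbf{R}^{c}(p)$ for all $p,q\in E$. It is a chain control set if it is maximal among the chain controllable sets which contain an entire controlled trajectory through each of their points.
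\end{definition}

By \cite[Lemma 8]{CF}, the relation $q\in\mathbf{R}^{c}(p)$ is transitive. Hence every chain controllable union of entire trajectories lies in a unique chain control set, namely the union of all such sets containing it.

\begin{definition}
\label{Def_time}The duration of a chain is $S:=S_{n}$. The chain time $\mathcal{T}_{\varepsilon}(p,q)$ is the infimum of the durations of the controlled $(\varepsilon,1)$-chains from $p$ to $q$, and
\[
\mathcal{T}(\varepsilon):=\sup\left\{\mathcal{T}_{\varepsilon}(p,q)\mid p\in\Omega\times M,\ q\in\mathbf{R}^{c}(p)\right\}.
\]
\end{definition}

Lower bounds for $\mathcal{T}_{\varepsilon}(p,q)$ also apply to all $(\varepsilon,T)$-chains with $T\geq1$.

For a controlled $(\varepsilon,1)$-chain put $T_{n}:=\infty$ and $u_{n}:=0$. Its \emph{curve} $\xi:[0,\infty)\rightarrow M$ and its control $u$ are given by
\[
\xi(S_{j}+t):=\varphi(t,\omega\cdot S_{j},x_{j},u_{j}),\quad u(S_{j}+t):=u_{j}(t)
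\]
for $0\leq t<T_{j}$ and $0\leq j\leq n$. The solution maps over times in $[0,2]$ have a common Lipschitz constant, and an interval $(t,t+2]$ contains at most two jump times. Hence there is $L$, depending only on the system, with
\begin{equation}
\dist\bigl(\varphi(s,\omega\cdot t,\xi(t),u(t+\cdot)),\xi(t+s)\bigr)\leq L\varepsilon\text{ for }t\geq0,\ s\in\lbrack0,2]. \label{curve}
\end{equation}
Both upper bounds are obtained by assembling a short chain from pieces of a long one. The pieces may be repeated and used in any order.

\begin{lemma}
\label{Lemma_splice}For every $C_{0}>0$ there is $C_{1}\geq1$ with the following property. Let $\xi$ be the curve of a controlled $(\eta,1)$-chain of duration $S$ from $p=(\omega,x)$ to $q$. Let $[a_{j},b_{j}]\subset\lbrack0,S]$, $j=1,\dots,r$, be intervals of length at least $1$ with $b_{r}=S$. Put $b_{0}:=0$ and $t_{j}:=\sum_{1\leq i<j}(b_{i}-a_{i})$, and assume that

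(i) $\dist(\xi(b_{j-1}),\xi(a_{j}))\leq\eta$ for $j=1,\dots,r$;

(ii) $|f_{i}(\omega\cdot(t_{j}+s),z)-f_{i}(\omega\cdot(a_{j}+s),z)|\leq C_{0}\eta$ for all $i,j$, all $z\in M$, and $0\leq s<b_{j}-a_{j}$;

(iii) $\dist(\omega\cdot t_{r+1},\omega\cdot S)\leq C_{0}\eta$.

\noindent Then $\mathcal{T}_{C_{1}\eta}(p,q)\leq t_{r+1}$.
\end{lemma}

\begin{proof}
Cut the intervals into pieces with lengths in $[1,2]$, and go through the pieces in order. For a piece $[t,t+s]$ use the time $s$ and the control $u(t+\cdot)$, and take $\xi(t+s)$ as the next point of the new chain. By (i), this segment starts within distance $\eta$ of $\xi(t)$. By (ii), Gronwall's inequality, and (\ref{curve}), it ends within distance $C\eta$ of $\xi(t+s)$. The last point is $\xi(S)$, and (iii) gives the end condition in $\Omega$.
\end{proof}

The next lemma will identify the chain control sets in the examples.

\begin{lemma}
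\label{Lemma_homoclinic}Let $K\subset M$ be compact and invariant for the uncontrolled system, and let $\Omega\times K$ be chain controllable. Suppose that $\dist(\varphi(t,\omega,x,0),K)$ has lower limit $0$ for $t\rightarrow\infty$ and for $t\rightarrow-\infty$. Then $p=(\omega,x)$ lies in the chain control set containing $\Omega\times K$.
\end{lemma}

\begin{proof}
Let $q\in\Omega\times K$ and $\varepsilon,T>0$. Follow the solution from $p$ up to a time $t\geq T$ at which its distance to $K$ is less than $\varepsilon$, jump into $K$, and continue with a chain to $q$. This shows that $q\in\mathbf{R}^{c}(p)$.

Conversely, choose $t\geq T$ and $y^{\prime}\in K$ such that $x^{\prime}:=\varphi(-t,\omega,x,0)$ satisfies $\dist(x^{\prime},y^{\prime})<\varepsilon/2$. There is $\delta\in(0,\varepsilon/2)$ such that $\dist(\omega^{\prime},\omega\cdot(-t))<\delta$ implies
\[
\dist(\omega^{\prime}\cdot t,\omega)<\varepsilon\text{ and }\dist(\varphi(t,\omega^{\prime},x^{\prime},0),x)<\varepsilon.
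\]
Take a controlled $(\delta,T)$-chain from $q$ to $(\omega\cdot(-t),y^{\prime})$, replace its last point by $x^{\prime}$, and append an uncontrolled segment of length $t$ followed by a jump to $x$. Thus $p\in\mathbf{R}^{c}(q)$.

Every point on the uncontrolled trajectory through $p$ satisfies the same hypothesis. Hence the union of this trajectory with $\Omega\times K$ is a chain controllable union of entire trajectories.
\end{proof}

We turn to switching signals. Let $\mathcal{A}$ be a finite alphabet and let $\Sigma\subset\mathcal{A}^{\mathbb{Z}}$ be a minimal subshift with left shift $\varsigma$. Its \emph{words} are the blocks $w[i,j):=w_{i}\cdots w_{j-1}$ with $w\in\Sigma$. The suspension $\Omega$ is the quotient of $\Sigma\times\mathbb{R}$ in which $[w,s+1]=[\varsigma w,s]$, and $[w,s]\cdot t:=[w,s+t]$ is a minimal flow. We use the metric of Bowen and Walters \cite{BW} associated with the usual metric on $\Sigma$. The only estimate needed is
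\begin{equation}
\dist([w,s],[w^{\prime},s^{\prime}])\leq C(2^{-\ell}+|s-s^{\prime}|) \label{metric}
\end{equation}
for $s,s^{\prime}\in\lbrack0,1]$, whenever $w_{j}=w_{j}^{\prime}$ for $|j|\leq\ell$. System (\ref{control}) is \emph{switched by} $\Sigma$ if $\Omega$ is this suspension and, for $0\leq s<1$, the vectors $f_{i}([w,s],x)$ depend on $w$ only through $w_{0}$.

\begin{definition}
The recurrence function $R(\ell)$ of $\Sigma$ is the least $n$ such that every word of length $n$ contains every word of length $\ell+1$. Its $k$-fold iterate is denoted by $R^{k}$.

If $\mathcal{A}=\{-1,1\}$, let $\Lambda(k)$ be the least length of a word whose sum has absolute value at least $k$. We call the minimal subshift $\Sigma$ slow if $\Lambda(k)<\infty$ for all $k$ and $\Lambda(k)/k\rightarrow\infty$ for $k\rightarrow\infty$.
\end{definition}

Both functions are nondecreasing. The argument of $R$ is shifted by one against the usual convention, so that $R(\ell)>\ell$. For $w\in\{-1,1\}^{\mathbb{Z}}$ define the partial sums $H_{n}=H_{n}(w)$, $n\in\mathbb{Z}$, by $H_{0}=0$ and $H_{n+1}=H_{n}+w_{n}$. If $\Sigma$ is slow and $w\in\Sigma$, then $|H_{n}|$ is unbounded in both time directions, since every word occurs in both halves of $w$.

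\begin{example}
\label{Example_golden}Let $\alpha=(\sqrt{5}-1)/2$. Put $w_{n}=1$ if $n\alpha\in\lbrack0,1/2)$ modulo $1$, and $w_{n}=-1$ otherwise. Then the orbit closure $\Sigma$ of $w$ is slow, and
\[
R(\ell)\leq C\ell\text{ for }\ell\geq1,\qquad\Lambda(k)\geq e^{ck}\text{ for large }k.
\]
Indeed, let $\Vert\cdot\Vert$ be the distance to $\mathbb{Z}$. The word $w[n,n+\ell)$ is determined by the position of $n\alpha$ among the half-open arcs cut out by the points $-j\alpha$ and $1/2-j\alpha$, $0\leq j<\ell$. These arcs have length at least $c/\ell$, because $\Vert j\alpha\Vert\geq c/j$ for $j\geq1$ and $\Vert j\alpha+1/2\Vert\geq\Vert2j\alpha\Vert/2$. Any $n$ consecutive multiples of $\alpha$ are $C/n$-dense in the circle. This gives minimality and the bound for $R$.

Since $\alpha$ has bounded partial quotients, the number of $j\in\lbrack0,n)$ with $j\alpha$ in an arc $I$ differs from $n|I|$ by $O(\log n)$, uniformly in $I$; cf.\ \cite[Chapter 2, Theorem 3.4]{KN}. This gives the bound for $\Lambda$. By Kesten's theorem \cite{Kesten}, the difference is bounded in $n$ only if $|I|\in\mathbb{Z}+\alpha\mathbb{Z}$. This fails for $|I|=1/2$, and hence $\Lambda$ is finite.
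\end{example}

\begin{example}
\label{Example_Toeplitz}Fix integers $m_{k}\geq2$. Starting from the letters $A_{0}=1$ and $B_{0}=-1$, define the blocks of order $k+1$ by concatenation,
\[
A_{k+1}=A_{k}W_{k},\quad B_{k+1}=B_{k}W_{k},\quad\text{where }W_{k}=(A_{k}A_{k}B_{k}B_{k})^{m_{k}}.
\]
Their lengths satisfy $p_{0}=1$ and $p_{k+1}=(4m_{k}+1)p_{k}$. Let $\Sigma$ be the Toeplitz subshift of all sequences whose finite subwords occur in some $A_{k}$. Then $\Sigma$ is slow, and
\begin{equation}
R(p_{k})\leq2p_{k+1},\qquad R^{k}(1)\leq p_{2k},\qquad\Lambda(6k+5)>p_{k}. \label{Toeplitz}
\end{equation}
In fact, a word of length $p_{k}+1$ lies in two consecutive blocks of order $k$, and all four pairs of such blocks occur in $W_{k}$. Every word of length $2p_{k+1}$ contains $W_{k}$. This proves minimality and the first inequality, and the second follows from $2p_{k+1}\leq p_{k+2}$.

The blocks $A_{k}$ and $B_{k}$ have sums $1$ and $-1$. By induction, their prefixes have sums of absolute value at most $3k+1$. A word of length at most $p_{k}$ lies in a pair of blocks of order $k$, so its sum has absolute value at most $2(3k+2)$. This is the third inequality. Finally, $A_{k+1}$ begins with $A_{k}A_{k}$, so the largest sum of a prefix of $A_{k}$ increases strictly with $k$. Hence $\Lambda$ is finite.
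\end{example}

\begin{remark}
\label{Remark_jumps}Suppose that chains were also allowed to jump by less than $\varepsilon$ in $\Omega$. Then, for every switched system, each $q\in\mathbf{R}^{c}(p)$ could be reached from $p$ in time $O(\varepsilon^{-C})$. Indeed, by (\ref{metric}) the space $\Omega\times M$ can be partitioned into $O(\varepsilon^{-C})$ sets of diameter less than $\varepsilon/2$. Take a controlled $(\varepsilon/2,1)$-chain with all $T_{j}\in\lbrack1,2]$, and redirect every jump to the last point of the chain which lies in the same set as its target. The new chain jumps into each set at most once.
\end{remark}

\section{Upper bounds for chain times\label{Section3}}

In this section we bound $\mathcal{T}(\varepsilon)$, first for switched systems and then for quasi-periodic ones. The following lemma shows that $N$ iterations of $R$ suffice for reachability even in a nondeterministic automaton with $N$ states. The proof counts paths and uses dimensions of linear spans instead of sets of states, in the spirit of Sch\"{u}tzenberger's weighted automata \cite{Schu}.

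\begin{lemma}
\label{Lemma_graph}Consider a finite directed graph with $N$ vertices whose edges are labelled by letters in $\mathcal{A}$; multiple edges are allowed. Let $w\in\Sigma$ and $n\geq\ell\geq1$, and suppose that there is a path from a vertex $P$ to a vertex $Q$ with label $w[0,n)$. Then there is a path from $P$ to $Q$ with label $w[0,n^{\prime})$, where
\[
\ell\leq n^{\prime}\leq R^{N}(2\ell)\quad\text{and}\quad w[n^{\prime}-\ell,n^{\prime}+\ell)=w[n-\ell,n+\ell).
\]
\end{lemma}

\begin{proof}
Put $\ell_{k}:=R^{k}(2\ell)$. We may suppose that $n>\ell_{N}$. For $a\in\mathcal{A}$ let $G_{a}$ be the adjacency matrix of the edges with label $a$. Let $v_{0}\in\mathbb{R}^{N}$ be the unit row vector of $P$, and let $v_{j+1}:=v_{j}G_{w_{j}}$. The entries of $v_{j}$ count the paths from $P$ with label $w[0,j)$. In particular, $v_{j}\neq0$ for $j\leq n$. For a word $W$ of length $|W|\geq2\ell$ define
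\[
F(W):=\operatorname{span}\left\{v_{j-\ell}\mid|W|\leq j\leq\ell_{N},\ w[j-|W|,j)=W\right\}.
\]
Let $G(W)$ be the matrix of the $\ell$th letter of $W$ counted from the right. For every letter $a$, the definitions give
\begin{equation}
F(aW)\subset F(W)\quad\text{and}\quad F(Wa)\subset F(W)G(W). \label{inclusions}
\end{equation}
Hence $\dim F$ does not increase when a word is extended on either side.

Step 1. Let $D_{k}$ be the maximum of $\dim F(W)$ over the words of length $\ell_{k}$. Then
\[
N\geq D_{0}\geq D_{1}\geq\cdots\geq D_{N}\geq1,
\]
where the last inequality holds since $v_{\ell_{N}-\ell}\in F(w[0,\ell_{N}))$. Thus $D_{k}=D_{k+1}$ for some $k<N$. Some word of length $\ell_{k+1}=R(\ell_{k})$ has $\dim F=D_{k}$, and it contains all words of lengths $\ell_{k}$ and $\ell_{k}+1$. It follows that $\dim F=D_{k}$ for all words of these two lengths.

Now let $Wa=bW^{\prime}$ be a word of length $\ell_{k}+1$, with letters $a$ and $b$. By comparing dimensions, the second inclusion in (\ref{inclusions}) is an equality. Together with the first inclusion this yields
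\begin{equation}
F(W)G(W)=F(Wa)=F(bW^{\prime})\subset F(W^{\prime}). \label{closed}
\end{equation}

Step 2. We claim that $v_{j-\ell}\in F(w[j-\ell_{k},j))$ for all $j\geq\ell_{k}$. For $j=\ell_{k}$ this holds by definition, and (\ref{closed}) is the induction step. Take $j=n+\ell$. Since the $Q$-entry of $v_{n}$ is nonzero, one of the vectors $v_{j^{\prime}-\ell}$ which span $F(w[j-\ell_{k},j))$ has a nonzero $Q$-entry. Here $\ell_{k}\leq j^{\prime}\leq\ell_{N}$ and $w[j^{\prime}-\ell_{k},j^{\prime})=w[j-\ell_{k},j)$. As $\ell_{k}\geq2\ell$, the number $n^{\prime}:=j^{\prime}-\ell$ has the required properties.
\end{proof}

\begin{theorem}
\label{Theorem_upper}Let system (\ref{control}) on the compact $d$-dimensional manifold $M$ be switched by a minimal subshift with recurrence function $R$. Then there is $C>0$ such that
\[
\mathcal{T}(\varepsilon)\leq R^{\lceil C\varepsilon^{-d}\rceil}(1)\text{ for all }\varepsilon\in(0,1).
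\]
\end{theorem}

\begin{proof}
Let $q\in\mathbf{R}^{c}(p)$ with $p=(\omega,x)$, and let $\eta\in(0,1)$. Partition $M$ into $N\leq C\eta^{-d}$ cells of diameter at most $\eta$, and let $\ell\geq3$ be the least integer with $2^{-\ell}\leq\eta$. Let $\xi$ be the curve of a controlled $(\eta,1)$-chain from $p$ to $q$ with duration $S\geq\ell+4$. Choose $s_{0}\in\lbrack1,2)$ and $w\in\Sigma$ with $\omega\cdot s_{0}=[w,0]$, and write $S=s_{0}+n+s_{1}$ with an integer $n\geq\ell$ and $s_{1}\in\lbrack1,2)$.

Take the cells as the vertices of a graph. For $k=0,\dots,n-1$ draw an edge with number $k$ and label $w_{k}$ from the cell of $\xi(s_{0}+k)$ to the cell of $\xi(s_{0}+k+1)$. These edges form a path with label $w[0,n)$. Lemma \ref{Lemma_graph} gives a path with the same end vertices and with edges $k_{0},\dots,k_{n^{\prime}-1}$, where $w_{k_{j}}=w_{j}$. We apply Lemma \ref{Lemma_splice} to the intervals
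\[
[0,s_{0}],\qquad\lbrack s_{0}+k_{j},s_{0}+k_{j}+1]\text{ for }j=0,\dots,n^{\prime}-1,\qquad\lbrack s_{0}+n,S].
\]
Condition (i) holds since consecutive edges share a cell. In (ii) the two vector fields coincide, because $w_{k_{j}}=w_{j}$ and $w[n^{\prime},n^{\prime}+2)=w[n,n+2)$. The sequences $\varsigma^{n^{\prime}+1}w$ and $\varsigma^{n+1}w$ agree at the indices $|j|\leq\ell-2$, and hence (\ref{metric}) gives (iii). Since $R(j)>j$ for all $j$, we obtain
\[
\mathcal{T}_{C_{1}\eta}(p,q)\leq n^{\prime}+4\leq R^{N}(2\ell)+4\leq R^{N+2\ell+4}(1).
\]
The assertion follows with $\eta=\varepsilon/C_{1}$.
\end{proof}

Next consider a Kronecker flow $\omega\cdot t=\omega+t\gamma$ on the flat torus $\mathbb{T}^{k}=\mathbb{R}^{k}/\mathbb{Z}^{k}$, where the components of $\gamma$ are rationally independent. Let $\Theta(\rho)$ be the least $\Theta\geq1$ such that every point of $\mathbb{T}^{k}$ is within distance $\rho$ of $\{t\gamma\mid1\leq t\leq\Theta\}$. The vector $\gamma$ is Diophantine if, for some $\nu>k-1$, one has $|\langle n,\gamma\rangle|\geq c|n|^{-\nu}$ for all $n\in\mathbb{Z}^{k}\setminus\{0\}$. In this case $\Theta(\rho)=O(\rho^{-\nu})$ by Bourgain, Golse, and Wennberg \cite[Theorem D]{BGW}.

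For Kronecker flows, the error in the excitation caused by removing one loop can be corrected by repeating another.

\begin{theorem}
\label{Theorem_Kronecker}Let system (\ref{control}) on the compact $d$-dimensional manifold $M$ be driven by a minimal Kronecker flow on $\mathbb{T}^{k}$. Assume that the $f_{i}$ are Lipschitz in $\omega$, uniformly in $x$. Then there are $c,C>0$ such that
\[
\mathcal{T}(\varepsilon)\leq C\varepsilon^{-k-2d}\,\Theta(c\varepsilon^{d+1})\text{ for all }\varepsilon\in(0,1).
\]
In particular, $\mathcal{T}(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if $\gamma$ is Diophantine.
\end{theorem}

\begin{proof}
Let $\eta\in(0,1)$, and let $\xi$ be the curve of a controlled $(\eta,1)$-chain of duration $S$ from $p=(\omega,x)$ to $q$. Partition $M$ into $N\leq C\eta^{-d}$ cells and $\mathbb{T}^{k}$ into $N^{\prime}\leq C\eta^{-k}$ cells, all of diameter at most $\eta$. The \emph{type} of a time $t\in\lbrack0,S-1]$ is the pair of cells containing $\omega\cdot t$ and $\xi(t)$. Put $\Theta_{0}:=\Theta(\eta/(8N))$.

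We produce the intervals for Lemma \ref{Lemma_splice} by a pointer in $[0,S]$, which starts at $0$ and alternately jumps and runs forward through an interval. It jumps from $b$ to $a$ only if $\xi(a)$ and $\xi(b)$ lie in the same cell, which gives (i). On the $j$th interval, the two excitations in (ii) differ by the constant offset $D=(t_{j}-a_{j})\gamma\in\mathbb{T}^{k}$, which we represent by a shortest vector in $\mathbb{R}^{k}$. Initially $D=0$, and a jump from $b$ to $a$ adds $(b-a)\gamma$ to it. Conditions (ii) and (iii) will hold if $|D|\leq3\eta$ throughout. The pointer moves in rounds. Each round starts at a position $t\leq S-1$ with $|D|\leq\eta$ and has two steps.

Step 1. Jump to a time $t^{\prime}\in\lbrack t,S-1]$ of the same type as $t$ such that no time in $[t^{\prime}+1,S-1]$ has this type. Afterwards $|D|\leq2\eta$. If $S-t^{\prime}\leq(N+1)\Theta_{0}+1$, run to $S$ and stop.

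Step 2. Otherwise choose $\tau\in\lbrack1,\Theta_{0}]$ and $e\in\mathbb{R}^{k}$ with
\[
\tau\gamma=-\frac{D}{4N}+e\text{ in }\mathbb{T}^{k},\qquad|e|\leq\frac{\eta}{8N}.
\]
Among the times $t^{\prime}+i\tau$, $i=1,\dots,N+1$, there are two, $a<b$, for which $\xi(a)$ and $\xi(b)$ lie in the same cell. Thus $b\leq S-1$ and $b-a=j\tau$ with $1\leq j\leq N$. Run from $t^{\prime}$ to $b$. Then, $\lfloor4N/j\rfloor$ times, jump back to $a$ and run to $b$. After $i$ of these jumps the offset is
\[
\Bigl(1-\frac{ij}{4N}\Bigr)D+ij\,e.
\]
Since $ij\leq4N$, its norm is at most $2\eta+\eta/2$. After the last jump one has $4N-ij<N$, so the norm is at most $\eta/2+\eta/2=\eta$. The next round starts at $b\geq t^{\prime}+1$.

By the choice of $t^{\prime}$, the starting positions of different rounds have different types. Hence the procedure stops after at most $NN^{\prime}$ rounds. The intervals of one round have total length at most $7N\Theta_{0}$. Lemma \ref{Lemma_splice} gives $\mathcal{T}_{C_{1}\eta}(p,q)\leq7N^{2}N^{\prime}\Theta_{0}$, and we take $\eta=\varepsilon/C_{1}$.
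\end{proof}

\section{Lower bounds for chain times\label{Section4}}

This section shows that the exponent $d$ in Theorem \ref{Theorem_upper} cannot be lowered. From now on $\mathcal{A}=\{-1,1\}$. Fix a smooth function $\beta\geq0$ with support in $(0,1/2)$ and integral $1$, and define continuous functions on $\Omega$ by
\[
\beta_{\pm}([w,s]):=\tfrac{1}{2}(1\pm w_{0})\beta(s),\quad\beta_{0}([w,s]):=\beta(s-\tfrac{1}{2})\quad\text{for }0\leq s<1.
\]
Consider an equation $\dot{x}=\sum_{j\in\{+,-,0\}}\beta_{j}(\omega\cdot t)Y_{j}(x)$ with $\omega=[w,0]$. Its solution map from time $n$ to time $n+1$ is the time-one map of $Y_{+}$ or $Y_{-}$, according to the sign $w_{n}$, followed by the time-one map of $Y_{0}$.

\begin{theorem}
\label{Theorem_lower}For every $d\geq1$ there are $C^{1}$ vector fields $X,Z_{0},\dots,Z_{d}$ on $\mathbb{T}^{d}$, points $x^{0},y\in\mathbb{T}^{d}$, and constants $c,\varepsilon_{0}>0$ such that, for every slow subshift $\Sigma$, the system
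\begin{equation}
\dot{x}=(\beta_{+}-\beta_{-})(\omega\cdot t)X(x)+\beta_{0}(\omega\cdot t)\Bigl(Z_{0}(x)+\sum_{i=1}^{d}u_{i}Z_{i}(x)\Bigr),\quad|u|\leq1, \label{system1}
\end{equation}
has the following properties.

(i) One chain control set contains $\Omega\times\{y\}$ and all points $([w,0],x^{0})$, $w\in\Sigma$.

(ii) For all $w\in\Sigma$, $\overline{\omega}\in\Omega$, and $\varepsilon\in(0,\varepsilon_{0})$,
\[
\mathcal{T}_{\varepsilon}\bigl(([w,0],x^{0}),(\overline{\omega},y)\bigr)\geq\Lambda(N_{\varepsilon})-1,\quad\text{where }N_{\varepsilon}:=\left\lfloor\frac{c\,\varepsilon^{-d}}{|\log\varepsilon|^{d+2}}\right\rfloor.
\]
\end{theorem}

\begin{proof}
Step 1. We define $X$. Put $\langle t\rangle:=(t^{2}+200^{2})^{1/2}$, and let $h:\mathbb{R}\rightarrow(0,1)$ be the increasing diffeomorphism with
\[
h^{\prime}(t)=\frac{c_{0}}{\langle t\rangle\log^{2}\langle t\rangle},
\]
where $c_{0}$ is the normalizing constant. Then $|h^{\prime\prime}(t)/h^{\prime}(t)|\leq2/\langle t\rangle$. Define $v:\mathbb{T}^{1}\rightarrow\mathbb{R}$ by $v(h(t))=h^{\prime}(t)$ and $v(0)=0$. This is a $C^{1}$ function, since $v^{\prime}(h(t))=h^{\prime\prime}(t)/h^{\prime}(t)\rightarrow0$ for $|t|\rightarrow\infty$.

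For $d\geq2$ choose a badly approximable vector $\gamma\in\mathbb{R}^{d-1}$, that is,
\[
\dist(j\gamma,\mathbb{Z}^{d-1})\geq cj^{-1/(d-1)}\text{ for all integers }j\geq1;
\]
for the existence see Schmidt \cite[Chapter II]{Schmidt}. For $d=1$ all terms involving $\gamma$ are omitted. On $\mathbb{T}^{d}=\mathbb{T}^{d-1}\times\mathbb{T}^{1}$ let $X(x):=(\gamma,v(x_{d}))$, and put
\[
\Gamma_{n}:=(n\gamma,h(n))\text{ for }n\in\mathbb{Z},\quad K:=\mathbb{T}^{d-1}\times\{0\},\quad x^{0}:=\Gamma_{0},\quad y:=0\in K.
\]
The flow $\phi$ of $X$ satisfies $\phi_{s}(\vartheta,h(t))=(\vartheta+s\gamma,h(t+s))$. In particular, $\phi_{\pm1}(\Gamma_{n})=\Gamma_{n\pm1}$.

Step 2. We show that the points $\Gamma_{n}$ are well separated. Let $I_{n}$ be the closed interval with center $n$ and radius $\langle n\rangle/2$. For $t$ within distance $1$ of $I_{n}$ one has $\langle t\rangle\geq\langle n\rangle/3$, and hence
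\begin{equation}
|(\log h^{\prime})^{\prime}(t)|\leq6/\langle n\rangle. \label{distortion}
\end{equation}
Thus $h^{\prime}\geq e^{-3}h^{\prime}(n)$ on $I_{n}$. For $0<j\leq\langle n\rangle/2$, the arc $h([n-j,n+j])$ therefore contains the arc with center $h(n)$ and radius $e^{-3}jh^{\prime}(n)$. For $j=\langle n\rangle/2$ this radius is a constant multiple of $\log^{-2}\langle n\rangle$, so it is at least $ch^{\prime}(n)^{1/d}$. This bounds $\dist(\Gamma_{k},\Gamma_{n})$ from below for $k\notin I_{n}$. For $k\in I_{n}$ with $j:=|k-n|\geq1$, we find
\[
\dist(\Gamma_{k},\Gamma_{n})\geq c\max\bigl\{jh^{\prime}(n),\,j^{-1/(d-1)}\bigr\}\geq ch^{\prime}(n)^{1/d},
\]
since the maximum is at least the geometric mean with weights $1/d$ and $(d-1)/d$. For $d=1$ the first term alone gives this estimate.

Put $\rho_{n}:=c_{1}h^{\prime}(n)^{1/d}$. If $c_{1}>0$ is small enough, it follows that the sets $\mathbf{B}(\Gamma_{n},3\rho_{n})$ are pairwise disjoint Euclidean balls and that $\mathbf{B}(\Gamma_{n},3\rho_{n})\subset\mathbb{T}^{d-1}\times h(I_{n})$. In particular, they do not meet $K$.

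Step 3. We define the $Z_{i}$ and prove (i). Let $\chi$ be a smooth function with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. Put $\lambda_{n}:=1/\log\langle n\rangle<1/2$ and
\[
Z_{0}(x)+\sum_{i=1}^{d}u_{i}Z_{i}(x):=\sum_{n\in\mathbb{Z}}\lambda_{n}\,\chi\Bigl(\frac{\dist(x,\Gamma_{n})}{\rho_{n}}\Bigr)\Bigl(\Gamma_{n}-x+\frac{\rho_{n}}{8}u\Bigr),
\]
where $\Gamma_{n}-x$ is computed in the $n$th ball. For $|u|\leq1$ the terms have disjoint supports and $C^{1}$ norms of order $\lambda_{n}$, and $\lambda_{n}\rightarrow0$ for $|n|\rightarrow\infty$. Hence the series converges in $C^{1}$.

On $K$ the solution maps of (\ref{system1}) are translations. This implies that $\Omega\times K$ is chain controllable. Indeed, given $(\omega,x),(\overline{\omega},x^{\prime})\in\Omega\times K$ and $\varepsilon,T>0$, choose an integer $n>\operatorname{diam}K/\varepsilon$ and a time $S\geq nT$ with $\dist(\omega\cdot S,\overline{\omega})<\varepsilon$. Divide $[0,S]$ into $n$ equal parts and distribute the difference $x^{\prime}-\varphi(S,\omega,x,0)$ equally over the $n$ jumps.

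For $w\in\Sigma$ one has $\varphi(n,[w,0],x^{0},0)=\Gamma_{H_{n}}$ for all $n\in\mathbb{Z}$. The numbers $|H_{n}|$ are unbounded in both time directions, and $\dist(\Gamma_{k},K)\rightarrow0$ for $|k|\rightarrow\infty$. Thus Lemma \ref{Lemma_homoclinic} yields (i).

Step 4. We prove (ii). Let $k=n\pm1$. By (\ref{distortion}), the map $\phi_{\pm1}$ has Lipschitz constant at most $e^{6/\langle n\rangle}$ on $\mathbf{B}(\Gamma_{n},\rho_{n})$, and $\rho_{n}\leq e^{6/\langle n\rangle}\rho_{k}$. Since $\langle k\rangle\geq200$, we have $12/\langle n\rangle\leq12/(\langle k\rangle-1)\leq\lambda_{k}/2$. Hence
\[
\phi_{\pm1}(\mathbf{B}(\Gamma_{n},\rho_{n}))\subset\mathbf{B}(\Gamma_{k},e^{\lambda_{k}/2}\rho_{k}).
\]
In the second half of a unit time interval, the equation in $\mathbf{B}(\Gamma_{k},2\rho_{k})$ reads $\dot{x}=\beta_{0}\lambda_{k}(\Gamma_{k}-x+\rho_{k}u/8)$, and solutions do not leave this ball. By variation of constants, the distance to $\Gamma_{k}$ at the end of the interval is, for every control, at most
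\begin{equation}
e^{-\lambda_{k}/2}\rho_{k}+\lambda_{k}\rho_{k}/8\leq\rho_{k}-\lambda_{k}\rho_{k}/8. \label{margin}
\end{equation}
The number $(\lambda_{k}\rho_{k})^{d}$ is a constant multiple of $\langle k\rangle^{-1}(\log\langle k\rangle)^{-d-2}$. The constant $L$ in (\ref{curve}) can be chosen independently of $\Sigma$. Hence, if the constant $c$ in $N_{\varepsilon}$ and $\varepsilon_{0}$ are small enough,
\begin{equation}
L\varepsilon\leq\lambda_{k}\rho_{k}/8\text{ for }|k|\leq N_{\varepsilon}\text{ and }\varepsilon<\varepsilon_{0}. \label{small}
\end{equation}

Now let $\xi$ be the curve of a controlled $(\varepsilon,1)$-chain of duration $S$ from $([w,0],x^{0})$ to $(\overline{\omega},y)$, and suppose that $\lceil S\rceil<\Lambda(N_{\varepsilon})$. Then $|H_{n}|<N_{\varepsilon}$ for $0\leq n\leq\lceil S\rceil$. By (\ref{curve}), (\ref{margin}), (\ref{small}), and induction,
\[
\xi(n)\in\mathbf{B}(\Gamma_{H_{n}},\rho_{H_{n}})\text{ for }0\leq n\leq\lceil S\rceil.
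\]
This is impossible, since $\xi(t)\in K$ for $t\geq S$. Hence $S>\Lambda(N_{\varepsilon})-1$.
\end{proof}

Combining Theorems \ref{Theorem_upper} and \ref{Theorem_lower}, we obtain two-sided estimates.

\begin{corollary}
For system (\ref{system1}) and all sufficiently small $\varepsilon$ the following holds.

(i) For the subshift of Example \ref{Example_golden},
\[
\exp\bigl(c\varepsilon^{-d}|\log\varepsilon|^{-d-2}\bigr)\leq\mathcal{T}(\varepsilon)\leq\exp\bigl(C\varepsilon^{-d}\bigr).
\]

(ii) For each subshift of Example \ref{Example_Toeplitz},
\[
R^{\lfloor c\varepsilon^{-d}|\log\varepsilon|^{-d-2}\rfloor}(1)\leq\mathcal{T}(\varepsilon)\leq R^{\lceil C\varepsilon^{-d}\rceil}(1).
\]

(iii) If $m_{k}=2p_{k}$ in Example \ref{Example_Toeplitz}, then $R(\ell)=O(\ell^{4})$ and $\mathcal{T}(\varepsilon)=\exp\exp(\varepsilon^{-d+o(1)})$.
\end{corollary}

\begin{proof}
In (i) use $R^{k}(1)\leq C^{k}$ and $\Lambda(k)\geq e^{ck}$. In (ii), the estimates (\ref{Toeplitz}) give $\Lambda(12k+5)-1\geq p_{2k}\geq R^{k}(1)$. They also place $\mathcal{T}(\varepsilon)$ between two numbers $p_{k}$ with $k=\varepsilon^{-d+o(1)}$. In (iii) one has $p_{k}^{2}\leq p_{k+1}\leq9p_{k}^{2}$, so $\log\log p_{k}$ is comparable to $k$ for large $k$. Finally, $p_{k-1}<\ell\leq p_{k}$ implies $R(\ell)\leq2p_{k+1}\leq C\ell^{4}$.
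\end{proof}

\section{An analytic example\label{Section5}}

The vector field $Z_{0}$ in Section \ref{Section4} has a separate sink for every value of the partial sums. In this section we replace the sinks by four contracting strips in the plane. The state circulates around the origin, and its $\ell^{1}$ norm records the partial sum. Whenever it crosses an axis, the error in one coordinate is reduced to a fixed small size. The construction is robust enough to be approximated by trigonometric polynomials.

\begin{theorem}
\label{Theorem_analytic}Let $\Sigma$ be a slow subshift. There are real polynomials $P_{j,i}$ in two variables and $\kappa>0$ such that the system
\begin{equation}
\dot{x}_{i}=\cos^{2}x_{i}\sum_{j\in\{+,-,0\}}\beta_{j}(\omega\cdot t)P_{j,i}(\sin x_{1},\sin x_{2})+\kappa u_{i}\cos^{4}x_{i},\quad i=1,2, \label{system2}
\end{equation}
on $M=(\mathbb{R}/2\pi\mathbb{Z})^{2}$ with $U=[-1,1]^{2}$ has the following properties for $y:=(\pi/2,\pi/2)$ and for some $w\in\Sigma$, $x^{0}\in M$, and $c>0$.

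(i) One chain control set contains $\Omega\times\{y\}$ and $([w,0],x^{0})$.

(ii) For all $\overline{\omega}\in\Omega$ and all sufficiently small $\varepsilon$,
\[
\mathcal{T}_{\varepsilon}\bigl(([w,0],x^{0}),(\overline{\omega},y)\bigr)\geq\Lambda(\lfloor c\varepsilon^{-1/3}\rfloor)-1.
\]
In particular, for the subshift of Example \ref{Example_golden} there is $c^{\prime}>0$ with $\mathcal{T}(\varepsilon)\geq\exp(c^{\prime}\varepsilon^{-1/3})$ for all sufficiently small $\varepsilon$.
\end{theorem}

\begin{proof}
Step 1. We choose $w\in\Sigma$ with $H_{n}(w)\geq0$ for all $n\in\mathbb{Z}$. Suppose that there is no such sequence. By compactness, there is then $n_{1}$ such that every element of $\Sigma$ satisfies $H_{n}\leq-1$ for some $|n|\leq n_{1}$. Applying this successively to $k$ shifts of one sequence, we find $|n|\leq kn_{1}$ with $H_{n}\leq-k$. Hence $\Lambda(k)\leq kn_{1}$ for all $k$, contradicting slowness. Slowness also gives an integer $r$ such that no word contains more than $r$ consecutive equal letters.

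Step 2. We define a model in $\mathbb{R}^{2}$, where $|\cdot|$ denotes the maximum norm. Let $J(z_{1},z_{2}):=(-z_{2},z_{1})$. Choose smooth functions $\chi$ and $g$ on $\mathbb{R}$ with
\begin{align*}
&\chi=0\text{ on }(-\infty,0],&&\chi=1\text{ on }[1/2,\infty),\\
&g(t)=0\text{ for }|t|\geq7/4,&&g(t)=-5(t+1)\text{ for }|t|\leq3/2.
\end{align*}
Define $Y_{j}(z):=\sum_{k=0}^{3}J^{k}V_{j}(J^{-k}z)$ for $j\in\{+,-,0\}$, where
\begin{gather*}
V_{+}(z)=\bigl(0,\chi(z_{1})\chi(z_{2})\bigr),\qquad V_{-}(z)=\bigl(-\chi(z_{1})\chi(z_{2}),0\bigr),\\
V_{0}(z)=\bigl(g(z_{1})\chi(z_{2}-2),0\bigr).
\end{gather*}
The vector fields $Y_{j}$ are bounded, globally Lipschitz, and equivariant under $J$. Let $G_{\pm1}$ be the time-one map of $Y_{\pm}$ followed by the time-one map of $Y_{0}$.

A \emph{configuration} is a triple $(k,a,b)$ with $k\in\mathbb{Z}/4\mathbb{Z}$ and integers $a\geq2$, $b\geq1$, whose \emph{level} $a+b$ is at least $10$. The point $z=J^{k}(a+\delta_{1},b+\delta_{2})$ is said to have \emph{error} $\delta=(\delta_{1},\delta_{2})$ with respect to this configuration. The letters act on configurations by
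\[
(k,a,b)\overset{+1}{\longmapsto}(k,a,b+1),\qquad(k,a,b)\overset{-1}{\longmapsto}\left\{
\begin{array}{ll}
(k,a-1,b) & \text{if }a\geq3,\\
(k+1,b,1) & \text{if }a=2,
\end{array}\right.
\]
provided that the new level is at least $10$. The last case is called a \emph{turn}. In each case the letter is added to the level.

Suppose that $|\delta|\leq1/4$. We compute the error of $G_{\pm1}(z)$ with respect to the new configuration. By symmetry we may take $k=0$. The time-one map of $Y_{\pm}$ translates $z$ by $(0,1)$ or $(-1,0)$ to a point $(a^{\prime}+\delta_{1},b^{\prime}+\delta_{2})$ with integers $a^{\prime},b^{\prime}\geq1$ and $a^{\prime}+b^{\prime}\geq10$. There are three cases.

(a) If $a^{\prime},b^{\prime}\geq2$, then $Y_{0}$ vanishes at this point, and the error is unchanged.

(b) If $b^{\prime}=1$, the flow of $Y_{0}$ is given by $\dot{z}_{1}=0$, $\dot{z}_{2}=-5(z_{2}-1)$. The new error is $(\delta_{1},e^{-5}\delta_{2})$.

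(c) If $a^{\prime}=1$, we have a turn, and the flow of $Y_{0}$ is given by $\dot{z}_{1}=-5(z_{1}+1)$, $\dot{z}_{2}=0$. It leads to
\[
\bigl(-1+e^{-5}(2+\delta_{1}),\,b+\delta_{2}\bigr)=J\bigl(b+\delta_{2},\,1-e^{-5}(2+\delta_{1})\bigr).
\]
The new error is $(\delta_{2},\delta^{\prime})$ with $|\delta^{\prime}|\leq\frac{9}{4}e^{-5}<1/50$.

Thus neither component of the error grows between turns, and a turn discards the first component and replaces it by the second.

Step 3. We define the polynomials. The open square $Q:=(-\pi/2,\pi/2)^{2}$ is invariant for every system of the form (\ref{system2}), and $y$ is an equilibrium. We identify $Q$ with $\mathbb{R}^{2}$ by $z_{i}=\tan x_{i}$. Then $\dot{x}_{i}=\cos^{2}x_{i}\,\dot{z}_{i}$ and $\cos^{2}x_{i}=(1+z_{i}^{2})^{-1}$. Put
\[
\mu(z):=(1+z_{1}^{2})^{-1}+(1+z_{2}^{2})^{-1}.
\]
Each component $Y_{j,i}$ of $Y_{j}$ is a finite sum of products $g_{1}(z_{1})g_{2}(z_{2})$ of smooth functions which are constant near $\infty$ and near $-\infty$. As a function of $s=\sin x_{i}\in\lbrack-1,1]$, such a factor is continuous and constant near the end points. It is therefore the sum of an affine function and $1-s^{2}$ times a continuous function. Approximating the latter by the Weierstrass theorem, we find, for any $\kappa\in(0,1]$, polynomials with
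\[
|P_{j,i}(\sin x_{1},\sin x_{2})-Y_{j,i}(z)|\leq\kappa\mu(z)\text{ on }Q.
\]
In the coordinates $z$, the right-hand side of (\ref{system2}) then differs from $\sum_{j}\beta_{j}Y_{j}(z)$ by at most $C\kappa\mu(z)$, for every control. Since the speeds are bounded, $\mu$ changes by at most a bounded factor along a solution in unit time. By Gronwall's inequality, every solution in $Q$ for the excitation $[w,0]$ satisfies
\begin{equation}
|z(n+1)-G_{w_{n}}(z(n))|\leq C_{2}\kappa\mu(z(n)),\quad n\in\mathbb{Z}, \label{period}
\end{equation}
where $C_{2}$ does not depend on $\kappa$. Fix $\kappa$ with $8(r+1)C_{2}\kappa\leq1/100$. This fixes the system and the constant $L$ in (\ref{curve}).

Step 4. We show that the errors remain small. Start at a time $n_{0}$ with a configuration of level $10+H_{n_{0}}$, and let the letters of $w$ act. This gives configurations $(k_{n},a_{n},b_{n})$ of level $10+H_{n}\geq10$ for $n\geq n_{0}$. A \emph{passage} is a maximal interval of consecutive times on which $k_{n}$ is constant. Within a passage, $a_{n}$ decreases with each letter $-1$ and $b_{n}$ increases with each letter $+1$. Hence $a_{n}$ and $b_{n}$ take each value at most $r+1$ times. For sums over any part of a passage it follows that
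\begin{equation}
\sum(a_{n}^{-2}+b_{n}^{-2})\leq4(r+1), \label{passage}
\end{equation}
and a passage contains at most $(r+1)N$ times with level at most $N$.

We claim that there is $c_{2}>0$ with the following property. Let $\xi$ be the curve of a controlled $(\varepsilon,1)$-chain with excitation $[w,0]$, and let $n_{0}=0$. Suppose that the levels are at most $N$ for $n_{0}\leq n\leq n^{\ast}$, where $\varepsilon N^{3}\leq c_{2}$, and that $\xi(n_{0})$ has error of norm at most $\delta_{0}$, where $1/50\leq\delta_{0}\leq4/50$. Then
\begin{equation}
\xi(n)\text{ lies in }Q\text{ and has error of norm at most }\delta_{0}+3/50 \label{tracking}
\end{equation}
for $n_{0}\leq n\leq n^{\ast}$. If $\xi$ is an uncontrolled solution, the same holds for any $n_{0}\in\mathbb{Z}$ and all $n\geq n_{0}$, without a bound on the levels.

We argue by induction and suppose that (\ref{tracking}) holds up to time $n$. Then the error at time $n$ has norm less than $1/4$, so $\mu\leq2(a_{n}^{-2}+b_{n}^{-2})$ at $\xi(n)$. By (\ref{period}) and Step 2, the solution starting from $\xi(n)$ reaches, at time $n+1$, a point with $|z|\leq N+1$. At this point $\cos x_{i}\geq1/(N+2)$. By (\ref{curve}), its distance in $M$ to $\xi(n+1)$ is at most $L\varepsilon$, and $L\varepsilon\leq1/(2N+4)$ if $c_{2}$ is small. Hence $\xi(n+1)\in Q$, and the $z$-coordinates of the two points differ by at most $4(N+2)^{2}L\varepsilon\leq6LN^{2}\varepsilon$. In the coordinates $z$ we thus have
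\[
\Delta_{n}:=|\xi(n+1)-G_{w_{n}}(\xi(n))|\leq2C_{2}\kappa(a_{n}^{-2}+b_{n}^{-2})+6LN^{2}\varepsilon,
\]
and the same estimate holds at the earlier times. For a solution the last term is absent. By (\ref{passage}), the sum of the $\Delta_{j}$ with $j\leq n$ over one passage is at most
\[
8(r+1)C_{2}\kappa+6(r+1)LN^{3}\varepsilon\leq1/50,
\]
if $c_{2}$ is small enough. Now trace a component of the error at time $n+1$ backwards, using (a)--(c). It originates either at time $n_{0}$, with size at most $\delta_{0}$, or in one of the last two turns, with size less than $1/50\leq\delta_{0}$. Since then it has grown by at most the sum of the $\Delta_{j}$ over three passages. This proves (\ref{tracking}) at time $n+1$.

Step 5. We define $x^{0}$ and prove (i). For each $j\in\mathbb{N}$ start an uncontrolled solution at time $-j$, with error zero with respect to some configuration of level $10+H_{-j}$. By Step 4 with $\delta_{0}=1/50$, its errors have norm at most $4/50$ at all later integer times. Each level has finitely many configurations. Hence, along a subsequence of the $j$, the configuration at each time $n\in\mathbb{Z}$ is eventually constant, and the positions at time $0$ converge to a point $x^{0}$. We obtain a two-sided sequence of configurations driven by $w$, with respect to which the points $\varphi(n,[w,0],x^{0},0)$, $n\in\mathbb{Z}$, have errors of norm at most $4/50$.

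All passages of this sequence are finite, since $a_{n}$ cannot decrease forever in forward time and $b_{n}$ cannot decrease forever in backward time. Let two consecutive passages begin with $(k,A,1)$ and $(k+1,A^{\prime},1)$. Between these configurations, $A-1$ letters $-1$ and $A^{\prime}-1$ letters $+1$ are read. Hence $A-1\leq rA^{\prime}$, and the levels in the first passage are at most $A+A^{\prime}$. Since $H_{n}$ is unbounded in both time directions, so are the initial values $A$ of the passages. By $A-1\leq rA^{\prime}$, this remains true for the passages with $k=0$.

If $A$ is large, such a passage contains a configuration with $a=\lceil A/2\rceil$, and there $rb\geq\lfloor A/2\rfloor$. At that time both $z_{1}$ and $z_{2}$ are large. Thus the solution through $([w,0],x^{0})$ accumulates at $y$ in both time directions. The set $\Omega\times\{y\}$ is chain controllable by minimality, and Lemma \ref{Lemma_homoclinic} yields (i).

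Step 6. Let $\xi$ be the curve of a controlled $(\varepsilon,1)$-chain of duration $S$ from $([w,0],x^{0})$ to $(\overline{\omega},y)$. Put $N:=\lfloor(c_{2}/\varepsilon)^{1/3}\rfloor$, where $\varepsilon$ is so small that $N>10$. If $\lceil S\rceil<\Lambda(N-10)$, the levels are at most $N$ for $0\leq n\leq\lceil S\rceil$. Step 4 with $\delta_{0}=4/50$ then gives $\xi(\lceil S\rceil)\in Q$, whereas $\xi(\lceil S\rceil)=y\notin Q$. Hence $S>\Lambda(N-10)-1$, which proves (ii).
\end{proof}

\begin{remark}
For the subshift of Example \ref{Example_golden}, consider the supremum of
\[
\limsup_{\varepsilon\rightarrow0}\frac{\log\log\mathcal{T}(\varepsilon)}{\log(1/\varepsilon)}
\]
over all switched systems on $\mathbb{T}^{d}$. For $C^{1}$ vector fields it equals $d$. For analytic vector fields on the $2$-torus we have only shown that it lies in $[1/3,2]$. We do not know whether every aperiodic minimal subshift drives some switched system with superpolynomial chain times. Finally, the lower bounds concern the time for which the excitation is followed. They do not exclude faster algorithms which exploit the structure of the signal, for example its self-similarity.
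\end{remark}

\end{document}
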